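# The Fastest Possible Convergence of Diffusion NLMS Filters Over Undirected Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stability theory of diffusion normalized least mean squares (NLMS) filters guarantees a convergence exponent proportional to the step-size. In this paper, we ask how fast these filters can converge when the regressors are as favorable as possible. Consider a connected network with self-loops and symmetric weights, a common step-size $\mu\in(0,1)$, and a parameter of dimension $m\ge2$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the moduli of the eigenvalues of the weight matrix, put $\sigma_{n+1}=0$, and let $\ell$ be the first index with $\sigma_{\ell+1}\le(1-\mu)\sigma_\ell$. We prove that the infimum of the exponential rates over all regressor processes is exactly $(1-\mu)^{1/m}(\sigma_1\cdots\sigma_\ell)^{1/\ell}$. Thus, the network can beat the optimal rate of a stand-alone or centrally averaged filter if and only if $\mu>1-\sigma_2$, and a large enough ring can have a rate below $2/3$ however small $\mu$ is. No such gain exists for scalar parameters or, in the $L_p$ sense, for i.i.d. regressors. We also show that, for fixed $m\ge2$ and $\mu,\varepsilon\le1/2$, the least time in which some network can reduce all initial errors by the factor $\varepsilon$ is of order $\mu^{-1}\sqrt{\log(1/\varepsilon)}$.**

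***Index Terms*—Convergence rate, diffusion strategies, distributed adaptive filters, least mean squares, lower spectral radius, spectral gap.**

## I. Introduction

In a diffusion adaptive filter, each sensor alternates between correcting its estimate with a local measurement and averaging it with the estimates of its neighbors. Averaging leaves unchanged any error that is common to all sensors, and a correction with step-size $\mu$ removes at most a fraction $\mu$ of it. One therefore expects the convergence exponent to be at most of order $\mu$, and a fully connected network to be the fastest.

The existing theory agrees with this picture. For temporally independent data, Sayed [3] and Tu and Sayed [4] compared the rates of the diffusion, consensus, and noncooperative strategies. Chen and Sayed [5] showed that a fixed network with small step-sizes has, to leading order, the rate of a centralized algorithm. Xie and Guo [1], extending the single-sensor theory of Guo [2], removed the independence and stationarity assumptions. Under a cooperative information condition, they proved $L_p$-exponential stability of diffusion NLMS filters with a rate of the form $1-\alpha\mu$. Upper bounds under conditional excitation have since been studied for compressed communication [6] and for momentum algorithms [7].

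Since the framework of [1] admits arbitrary correlations in time and space, it raises a question in the opposite direction: *what is the fastest convergence that any regressors can produce on a given network?* For one sensor, it is classical that one should cycle through orthogonal regressors (see [8]), which leads to the rate $(1-\mu)^{1/m}$. Acceleration by decentralization has recently been reported in optimization [9], but we know of no work on the best-case rate of a diffusion filter.

The quantity in question is the lower spectral radius of a set of matrices. In general it is neither computable [10] nor continuous. The closest result is due to Bochi and Morris [11, Th. 3]. For a compact set of invertible matrices, they expressed its lower limit under *arbitrary small perturbations* through the lower spectral radius of an exterior power, taken at the first index of domination. Here no perturbation is available: each sensor can only apply a symmetric rank-one contraction to its own error. Moreover, both the index and the radius of the exterior power have to be found.

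There is also a parallel with parabolic equations. A large spectral gap separates slow modes from fast ones [12]. Without such a gap, bounded time-dependent perturbations can produce decay like $e^{-ct^2}$, as in the examples of Meshkov [13] and of Eden, Kalantarov, and Zelik [14]. Those examples use a particular domain, or operators designed freely in the eigenbasis.

In this paper, we determine the optimal rate in closed form for every connected symmetric network with self-loops and every common step-size in $(0,1)$. For vector parameters, the expectation described above is correct exactly when the step-size does not exceed the spectral gap $1-\sigma_2$. Beyond this threshold, suitable regressors rotate the local errors in different directions. A common error then becomes a disagreement, which averaging removes at a rate unrelated to $\mu$. We also prove a finite-time bound, valid for all symmetric networks, which shows that a large gain requires a long transient.

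Sections II and III give the algorithms and some definitions. The main results are stated in Section IV and proved in Section V. Section VI contains an example, and Section VII concludes the paper.

## II. Problem Formulation

Consider $n$ sensors with measurements
$$y_k^i=(\varphi_k^i)^\top\theta_k+v_k^i,\qquad k\ge0,\quad i=1,\dots,n,$$
where $\theta_k\in\mathbb R^m$ is unknown, $\varphi_k^i$ is the regressor, and $v_k^i$ is the noise. The weight matrix $\mathcal A=\{a_{ij}\}$ is symmetric and nonnegative, and its rows sum to one. All sensors use the step-size $\mu\in(0,1)$. The two operations of sensor $i$ are
$$\text{combine: }\ \hat\theta^i\leftarrow\sum_{j}a_{ij}\hat\theta^j,\qquad\text{adapt: }\ \hat\theta^i\leftarrow\hat\theta^i+\mu\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\big[y_k^i-(\varphi_k^i)^\top\hat\theta^i\big].$$
Their two possible orders give the combine-then-adapt (CTA) and adapt-then-combine (ATC) algorithms. Write
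$$F_k^i=\frac{\varphi_k^i(\varphi_k^i)^\top}{1+\|\varphi_k^i\|^2}=f_k^i\,u_k^i(u_k^i)^\top .$$
We call $f_k^i\in[0,1)$ the *strength* and the unit vector $u_k^i$ the *direction*. Every such pair comes from some regressor. Put
$$\mathbf A=\mathcal A\otimes I_m,\qquad\mathbf F_k=\mathrm{diag}\{F_k^1,\dots,F_k^n\},\qquad\mathbf D_k=I-\mu\mathbf F_k .$$
The homogeneous parts of the error equations are
$$x_{k+1}=\mathbf D_k\mathbf Ax_k\quad\text{(CTA)},\qquad x_{k+1}=\mathbf A\mathbf D_kx_k\quad\text{(ATC)}.\tag{1}$$
Let $\Psi(k,s)$ be the transition matrix of (1) from time $s$ to time $k$. All its factors have norm at most one. The matrix $\Psi^{\rm ATC}(k,s)$ is the transpose of $\Psi^{\rm CTA}(k,s)$ for the same regressors in reverse order, and
$$\Psi^{\rm CTA}(k+1,s)=\mathbf D_k\Psi^{\rm ATC}(k,s)\mathbf A.\tag{2}$$
All results below hold for both algorithms.

Two cases serve as benchmarks. The *stand-alone* filter is the case $n=1$. The *centrally averaged* filter is the case $\mathcal A=\mathbf 1\mathbf 1^\top/n$, where $\mathbf 1=(1,\dots,1)^\top$.

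## III. Some Definitions

We use the Euclidean norm for vectors and the spectral norm for matrices, and set $\|X\|_{L_p}=(\mathbb E\|X\|^p)^{1/p}$ for a fixed $p\ge1$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$. A time step is *idle* if all regressors vanish. Throughout,
$$\nu=-\log(1-\mu).$$

*Definition 3.1 ([1], [2]):* The filter is $L_p$-exponentially stable with rate $\lambda\in[0,1)$ if there is $M>0$ such that $\|\Psi(k,s)\|_{L_p}\le M\lambda^{k-s}$ for all $k\ge s\ge0$.

*Definition 3.2:* The *optimal rate* $\rho^*$ is the infimum of these $\lambda$ over all regressor processes, with $\mathcal A$, $\mu$, and $m$ fixed.

*Definition 3.3:* Let $1=\sigma_1\ge\dots\ge\sigma_n$ be the moduli of the eigenvalues of $\mathcal A$, and let $\sigma_{n+1}=0$. The *gap index* is
$$\ell=\min\{q\ge1:\ \sigma_{q+1}\le(1-\mu)\sigma_q\}.$$
Note that $\sigma_\ell>0$. We put
$$N=m\ell,\qquad\rho=(1-\mu)^{1/m}(\sigma_1\cdots\sigma_\ell)^{1/\ell}.\tag{3}$$

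*Definition 3.4:* A closed convex cone $\mathcal K$ is *proper* if it has nonempty interior and contains no line. Its dual is $\mathcal K^*=\{y:\langle y,x\rangle\ge0\ \ \forall x\in\mathcal K\}$.

We will also use the exterior power $\wedge^jg$ of a linear map $g$, whose matrix entries are the $j\times j$ minors of $g$ [19]. It is multiplicative in $g$. If $s_1\ge s_2\ge\cdots$ are the singular values of $g$, then the two largest singular values of $\wedge^jg$ are
$$s_1\cdots s_j\qquad\text{and}\qquad s_1\cdots s_{j-1}s_{j+1}.\tag{4}$$
By convention, $\|\wedge^0g\|=1$.

## IV. Main Results

### A. The Optimal Rate

We use the same assumption on the network as [1].

*Condition 4.1 (Network Topology):* The graph of $\mathcal A$ is connected, and $a_{ii}>0$ for all $i$.

Under this condition, $\sigma_2<1$ and $\mathcal A^t\to\mathbf 1\mathbf 1^\top/n$.

*Theorem 4.1:* Let Condition 4.1 hold, and let $m\ge2$ and $\mu\in(0,1)$. Then
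$$\boxed{\ \rho^*=(1-\mu)^{1/m}(\sigma_1\cdots\sigma_\ell)^{1/\ell}.\ }$$
More precisely, with $\rho$ as in (3), the following hold.

1. For every regressor sequence and all $k\ge s$, we have $\|\Psi(k,s)\|\ge\rho^{k-s}$.
2. For every $\lambda\in(\rho,1)$, there are deterministic periodic regressors and a constant $M$ such that $\|\Psi(k,s)\|\le M\lambda^{k-s}$ for all $k\ge s$. Such a bound also holds almost surely for suitable regressors that are functions of a stationary, irreducible, aperiodic finite Markov chain.

*Remark 4.1:* The regressors in part 2 satisfy $\sum_{i}\sum_{t=k+1}^{k+h}F_t^i\ge\delta I$ for some $h$, some $\delta>0$, and all $k$. They therefore satisfy the cooperative information condition [1, Condition 4.2]. Hence, imposing that condition, stationarity, or $\phi$-mixing does not change $\rho^*$.

Both benchmarks have $\ell=1$, so their optimal rate is $(1-\mu)^{1/m}$.

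*Corollary 4.1:* Let $m\ge2$ and $\mu\in(0,1)$.

1. Under Condition 4.1, $\rho^*<(1-\mu)^{1/m}$ if and only if $\mu>1-\sigma_2$.
2. The infimum of $\rho^*$ over all $n$-sensor networks satisfying Condition 4.1 is $(1-\mu)^{1/m+(n-1)/2}$.
3. On the ring with $a_{ii}=2/3$, $a_{i,i\pm1}=1/6$, and $n>2\pi/\mu$, we have $\rho^*=(1-\mu)^{1/m}(\det\mathcal A)^{1/n}<2/3$.

Thus, replacing such a ring by exact averaging makes the optimal rate worse: it moves from below $2/3$ to about $1-\mu/m$ for small $\mu$.

*Remark 4.2:* The proof of Theorem 4.1 uses only the range of the products $\mu f_k^i$, and part 1 also allows $f_k^i=1$. If the regressors are restricted to $\|\varphi_k^i\|\le b$, the theorem therefore holds with $\mu$ replaced by $\mu b^2/(1+b^2)$, including in the definition of $\ell$. For unequal step-sizes $\mu_i\in(0,1)$, part 1 holds with $\mu=\max_i\mu_i$ and part 2 with $\mu=\min_i\mu_i$.

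### B. Limits of the Acceleration

The next theorem shows that the gain needs both a vector parameter and regressors with temporal structure.

*Theorem 4.2:* Suppose that either $m=1$, or $\{\mathbf F_k\}$ is i.i.d. in time, with arbitrary dependence among the sensors. Then
$$\|\Psi(k,0)\|_{L_p}\ge(1-\mu)^{k/m}\qquad\forall k\ge0 .$$

By Corollary 4.1, no positive lower bound on $\rho^*$ holds for all networks. There is, however, a universal bound in finite time.

*Theorem 4.3:* Let $\mu\in(0,1)$.

1. For every network as in Section II, every $m$, and every regressor sequence,
$$\|\Psi(k,0)\|\ge\exp\Big(-\nu k-\frac{\nu^2k^2}{16}\Big)\qquad\forall k\ge0.\tag{5}$$
2. For $m\ge2$ and every integer $d\ge1$, there are a network of $2^{md}$ sensors satisfying Condition 4.1 and deterministic regressors of norm at most one such that
$$\|\Psi(k,0)\|\le2e^{-md^2/64}\qquad\forall k\ge132\,md/\mu .$$

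*Remark 4.3:* For $m\ge2$ and $\varepsilon\in(0,1)$, let $K(\varepsilon)$ be the least $k$ for which some network and some regressors give $\|\Psi(k,0)\|\le\varepsilon$. Solving (5) for $k$, and taking $d=\lceil8\sqrt{\log(2/\varepsilon)/m}\,\rceil$ in part 2, we get
$$\frac4\nu\Big(\sqrt{4+\log(1/\varepsilon)}-2\Big)\le K(\varepsilon)\le\frac{132}\mu\Big(m+8\sqrt{m\log(2/\varepsilon)}\Big).$$
For $\mu,\varepsilon\le1/2$, both sides are of order $\mu^{-1}\sqrt{\log(1/\varepsilon)}$, with constants depending only on $m$. The two benchmarks need at least $m\nu^{-1}\log(1/\varepsilon)$ steps. We have not optimized the numerical constants.

*Remark 4.4:* Suppose that $\|\Psi(k,0)\|_{L_p}\le Me^{-\beta k}$ for all $k$, with $\beta>\nu$. Taking $k$ nearest to $8(\beta-\nu)/\nu^2$ in (5) gives
$$\log M\ge4(\beta/\nu-1)^2-\nu^2/64 .$$
So an exponent much larger than $\nu$ appears only after a long transient. Our results concern the forgetting of initial errors, and we claim no improvement in tracking a drifting parameter.

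## V. Proofs of the Main Theorems

### A. Proof of Theorem 4.1, Part 1

We bound an $N\times N$ minor of $\Psi$ from below by measuring volumes with an indefinite quadratic form. Such forms are a known tool for estimating Lyapunov exponents [16]. The first lemma is a special case of a trace inequality of Hiai and Petz [17]. A short proof is given in Appendix A.

*Lemma 5.1:* Let $D$ be symmetric positive definite, let $P$ be an orthogonal projection, and let $s\ge0$. Then
$$\mathrm{Tr}\big[P\log(e^{sP}De^{sP})\big]\ge2s\,\mathrm{Tr}P+\mathrm{Tr}[P\log D].$$

For $X\in\mathbb R^{mn\times N}$, let $X_1$ consist of the first $N$ rows and $X_2$ of the remaining rows, if any. Square matrices of order $mn$ are partitioned accordingly. Call $X$ *admissible* if
$$Q(X)=X_1^\top X_1-X_2^\top X_2>0,$$
and in that case put $\mathrm{vol}(X)=(\det Q(X))^{1/2}$. Clearly, $\mathrm{vol}(X)\le|\det X_1|$.

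*Lemma 5.2:* Let $X$ be admissible.

a) If $B=\mathrm{diag}\{B_1,B_2\}$, with $B_1$ invertible and $\|B_2\|\|B_1^{-1}\|\le1$, then $BX$ is admissible and $\mathrm{vol}(BX)\ge|\det B_1|\,\mathrm{vol}(X)$.

b) If $W$ is symmetric, with $W_{11}\ge0$ and $W_{22}\le0$, then $e^WX$ is admissible and $\mathrm{vol}(e^WX)\ge e^{\mathrm{Tr}W_{11}}\mathrm{vol}(X)$.

*Proof:* a) Admissibility means that $X_1$ is invertible and $K=X_2X_1^{-1}$ has norm less than one. In that case
$$\mathrm{vol}(X)=|\det X_1|\det(I-K^\top K)^{1/2}.$$
Multiplication by $B$ replaces $X_1$ by $B_1X_1$ and $K$ by $B_2KB_1^{-1}$. No singular value of $K$ increases, which proves the claim.

b) Let $X(s)=e^{sW}X$ and $Q=Q(X(s))$. The off-diagonal blocks of $W$ cancel in the derivative, so
$$\dot Q=2X_1^\top W_{11}X_1-2X_2^\top W_{22}X_2\ge2X_1^\top W_{11}X_1\ge0 .$$
Hence $X(s)$ stays admissible. From $Q\le X_1^\top X_1$ we get $X_1Q^{-1}X_1^\top\ge I$, and therefore
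$$\frac{d}{ds}\log\mathrm{vol}(X(s))=\tfrac12\mathrm{Tr}[Q^{-1}\dot Q]\ge\mathrm{Tr}[X_1Q^{-1}X_1^\top W_{11}]\ge\mathrm{Tr}W_{11}.$$
Integrate over $[0,1]$. ■

*Proof of part 1:* By transposition and a time shift, it suffices to treat the CTA algorithm with $s=0$. Let $P_0$ be the spectral projection of $\mathcal A$ for the $\ell$ eigenvalues of largest modulus, and let $P=P_0\otimes I_m$. Use an orthonormal basis in which $P=\mathrm{diag}\{I_N,0\}$, so that $\mathbf A=\mathrm{diag}\{\mathbf A_1,\mathbf A_2\}$. With $S=e^{\nu P/2}$,
$$S\mathbf D_k\mathbf AS^{-1}=e^{W_k}B,\qquad W_k=\log(S\mathbf D_kS),\qquad B=\mathrm{diag}\{(1-\mu)\mathbf A_1,\mathbf A_2\}.$$
Since $\sigma_{\ell+1}\le(1-\mu)\sigma_\ell$, Lemma 5.2 a) applies to $B$, with
$$|\det B_1|=e^{-\nu N}(\sigma_1\cdots\sigma_\ell)^m.\tag{6}$$

Next, $e^{-\nu}I\le\mathbf D_k\le I$. The logarithm is operator monotone [19], so
$$-\nu(I-P)\le W_k\le\nu P .$$
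Thus Lemma 5.2 b) applies to $W_k$. The $i$th diagonal block of $\log\mathbf D_k$ in the sensor coordinates has trace $\log(1-\mu f_k^i)\ge-\nu$. Hence, by Lemma 5.1,
$$\mathrm{Tr}[PW_k]\ge\nu N+\sum_{i=1}^n(P_0)_{ii}\log(1-\mu f_k^i)\ge\nu N-\nu\ell.\tag{7}$$

By (6) and (7), each factor $e^{W_k}B$ preserves admissibility and multiplies the volume by at least
$$e^{-\nu\ell}(\sigma_1\cdots\sigma_\ell)^m=\rho^N .$$
Start with $X_1=I_N$ and $X_2=0$. The matrices $S\Psi(k,0)S^{-1}$ and $\Psi(k,0)$ have the same upper left block $\Psi_{11}$. Consequently,
$$\|\Psi(k,0)\|^N\ge|\det\Psi_{11}|\ge\rho^{Nk}.\qquad\blacksquare$$

### B. Proof of Theorem 4.1, Part 2

Constant regressors can make the geometric mean of the $N$ largest singular values decay at a rate arbitrarily close to $\rho$. We will show that the rates of these $N$ singular values can then be equalized.

Let $\mathbb H=\mathrm{range}(\mathcal A)\otimes\mathbb R^m$, so that $\dim\mathbb H\ge N$. The ATC factors $\mathbf A\mathbf D_k$ map $\mathbb R^{mn}$ into $\mathbb H$. Until the last step of the proof, all maps are restricted to $\mathbb H$, on which $\mathbf A$ is invertible. Let $\pi_i$ be the orthogonal projection onto $\mathrm{range}(\mathcal A)$ of the $i$th coordinate vector of $\mathbb R^n$. On $\mathbb H$,
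$$\mathbf A\mathbf D_k=\mathbf A\Big[I-\mu\sum_{i=1}^nf_k^i(\pi_i\otimes u_k^i)(\pi_i\otimes u_k^i)^\top\Big].\tag{8}$$
The bracket is a compression of $\mathbf D_k$, so it lies between $(1-\mu)I$ and $I$. The maps (8) are therefore contractions with uniformly bounded inverses.

A *word of length $T$* is a product of $T$ maps of the form (8). It is *even* if $T$ is even. The words of a given length form a connected set, since they depend continuously on the regressors. For a sensor $i$ and a unit vector $u$, put
$$R_{i,u}=I-\tfrac\mu2(\pi_i\otimes u)(\pi_i\otimes u)^\top .$$
When $j$ is fixed, we write $\hat g=\wedge^jg$.

*Lemma 5.3:* Let $1\le j\le\dim\mathbb H$, and let $Z$ be a nonzero subspace of $\wedge^j\mathbb H$. Suppose that either

a) $Z$ is invariant under $\wedge^j(\mathbf A^{-t}R_{i,u}\mathbf A^t)$ for all $t\ge0$, $i$, and $u$; or

b) $Z$ is invariant under $\hat g$ for all even words $g$.

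Then $Z=\wedge^j\mathbb H$.

The proof is given in Appendix B. We also need the Perron–Frobenius theorem for cones.

*Lemma 5.4 ([20, Ch. 1]):* If a linear map of a finite-dimensional space sends every nonzero point of a proper cone into the interior of that cone, then its spectral radius is a simple eigenvalue.

The next lemma is the main step. Invariant cones are a known obstruction to controllability (see [18]). Here we exclude them by using the fact that each sensor acts with rank one.

*Lemma 5.5:* There is $T_*$ such that, for all $1\le j<N$ and all $v,v'\in\wedge^j\mathbb H$, some word $g$ of length at most $T_*$ satisfies $\langle v',\hat gv\rangle=0$.

*Proof:* Fix $j$ and unit vectors $v,v'$. We claim that, for some $T$, the function $\langle v',\hat gv\rangle$ takes both positive and negative values on the words of length $T$. This property is open in $(v,v')$. Compactness then bounds $T$ uniformly, and connectedness gives a zero. So it suffices to prove the claim. Suppose that it is false.

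*Step 1: An invariant cone.* Let $E$ be the projection onto the top eigenspace of the positive definite map $\hat{\mathbf A}^2$. By Lemma 5.3 b), the images of any nonzero vector under the even words span $\wedge^j\mathbb H$. Using this twice, we find even words $b,c$ with $\langle v',\hat cE\hat bv\rangle\ne0$. After changing the sign of $v'$ if necessary, we have
$$\langle v',\hat c\,\hat{\mathbf A}^{2t}\,\hat bv\rangle>0\qquad\text{for all large }t .$$
Since the claim is false, there is $T_0$ such that $\langle v',\hat gv\rangle\ge0$ for *all* even words of length at least $T_0$.

Let $\mathcal K$ be the closed convex cone generated by these vectors $\hat gv$. It is invariant under all even words, and so are the subspaces $\mathcal K-\mathcal K$ and $\mathcal K\cap(-\mathcal K)$. The first subspace is nonzero, and the second is orthogonal to $v'$. By Lemma 5.3 b), $\mathcal K$ is a proper cone.

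*Step 2: A word that maps the cone into its interior.* A *pattern* is a finite sequence $(u_0,\dots,u_{T-1})$ of unit vectors. Given a pattern and $f\in[0,1)^{nT}$, let $g(f)$ be the word in which sensor $i$ has direction $u_t$ and strength $f_t^i$ at time $t$. Let $\mathcal M$ be the linear span of the maps $\hat g(f)$. Choose a pattern for which $\dim\mathcal M$ is maximal. Extending a pattern cannot lower this dimension, so we may take $T$ even.

Extend the pattern by $t+1$ copies of a direction $u$. The new span contains both $\hat{\mathbf A}^{t+1}\mathcal M$ and $\wedge^j(\mathbf AR_{i,u}\mathbf A^t)\mathcal M$. Both spaces have the maximal dimension, so they coincide. Thus
$$\wedge^j(\mathbf A^{-t}R_{i,u}\mathbf A^t)\,\mathcal M=\mathcal M .$$
By Lemma 5.3 a), $\mathcal Mx=\wedge^j\mathbb H$ for every $x\ne0$.

Now take nonzero $x\in\mathcal K$ and $y\in\mathcal K^*$, and consider
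$$\psi(f)=\langle y,\hat g(f)x\rangle .$$
This polynomial is nonnegative on $[0,1)^{nT}$, and we have just shown that it is not identically zero. Changing one strength changes $g(f)$ by a multiple of a fixed rank-one matrix. Hence every minor of $g(f)$, and so $\psi$, is affine in each strength separately. It follows that the value of $\psi$ at $f\equiv1/2$ equals its average over the cube, which is positive.

Since $y$ was arbitrary, the word $g_0$ with $f\equiv1/2$ satisfies
$$\hat g_0(\mathcal K\setminus\{0\})\subset\mathrm{int}\,\mathcal K.\tag{9}$$
In this word, all sensors use the same regressors:
$$g_0=\mathcal A^{T}\otimes(G_{T-1}\cdots G_0),\qquad G_t=I_m-\tfrac\mu2u_tu_t^\top .$$

*Step 3: A contradiction.* Even words are invertible and preserve $\mathcal K$, so they preserve its interior. Thus (9) remains true if we append an even word to $g_0$.

For $t=T-1,\dots,0$, append $m-1$ steps whose directions complete $u_t$ to an orthonormal basis, with strength $1/2$ at every sensor. The result is $(1-\mu/2)^T\mathbf A^{mT}$. Then append an even number $\tau$ of steps with direction $e_1$ and a common strength $f$. Put $r=\tau+mT$. We conclude that (9) holds with $g_0$ replaced by
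$$H=\mathcal A^{r}\otimes\mathrm{diag}\{(1-\mu f)^\tau,1,\dots,1\}.$$
Since $r$ is even, $H$ is symmetric positive definite on $\mathbb H$. By Lemma 5.4 and (4), its $j$th largest eigenvalue must be strictly larger than its $(j+1)$th.

If $m$ does not divide $j$, this fails for $f=0$, because all multiplicities are then multiples of $m$.

Otherwise $j=mq$ with $q<\ell$, so that $\sigma_{q+1}/\sigma_q\in(1-\mu,1]$. For large $\tau$, we can therefore choose $f\in[0,1)$ with
$$(1-\mu f)^\tau=(\sigma_{q+1}/\sigma_q)^{r}.$$
The smallest of the $mq$ eigenvalues of $H$ arising from $\sigma_1,\dots,\sigma_q$ is now $\sigma_{q+1}^r$. Since $m\ge2$, the largest of the remaining eigenvalues is also $\sigma_{q+1}^r$. This is again a contradiction. ■

*Proof of part 2:* We use the doubling construction $g\mapsto ghg$ of Bochi and Morris [11], with Lemma 5.5 in place of their perturbations. For a word $g$ of length $T$, put
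$$\chi_j(g)=T^{-1}\log\|\wedge^jg\|,\qquad j=0,\dots,N .$$
These numbers are uniformly bounded. Let $\Sigma$ be the set of all limits of $(\chi_0(g),\dots,\chi_N(g))$ along sequences of words whose lengths tend to infinity. This set is compact, and so is
$$\Sigma_0=\{\chi\in\Sigma:\ \chi_N\le N\log\rho\}.$$

To see that $\Sigma_0$ is nonempty, take powers of $\mathcal A\otimes\mathrm{diag}\{1-\mu f,1,\dots,1\}$. Since $(1-\mu f)\sigma_\ell\ge\sigma_{\ell+1}$, they have
$$\chi_N=\log\big[(1-\mu f)^\ell(\sigma_1\cdots\sigma_\ell)^m\big],$$
which tends to $N\log\rho$ as $f\to1$.

Choose $\chi\in\Sigma_0$ minimizing $\sum_j\chi_j$. We claim that
$$\chi_j\le\tfrac12(\chi_{j-1}+\chi_{j+1}),\qquad1\le j<N.\tag{10}$$
Fix $j$, and let $g$ run through a sequence of words defining $\chi$. By the singular value decomposition and (4), $\hat g=\alpha yx^\top+Y$, where $x,y$ are unit vectors, $\|Y\|\le\alpha$, and
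$$\alpha\|Y\|=\|\wedge^{j-1}g\|\,\|\wedge^{j+1}g\| .$$
By Lemma 5.5, there is a word $h$ of length at most $T_*$ with $\langle x,\hat hy\rangle=0$. The term of $\hat g\hat h\hat g$ containing $\alpha^2$ then vanishes, so
$$\|\wedge^j(ghg)\|\le3\,\|\wedge^{j-1}g\|\,\|\wedge^{j+1}g\| .$$
Also, $\|\wedge^i(ghg)\|\le\|\wedge^ig\|^2$ for every $i$. Along a subsequence, the words $ghg$ therefore define a point $\chi'\in\Sigma$ such that $\chi'_i\le\chi_i$ for all $i$ and $\chi'_j\le(\chi_{j-1}+\chi_{j+1})/2$. In particular, $\chi'\in\Sigma_0$. Minimality gives $\chi'=\chi$, which proves (10).

By (10), the sequence $\chi_j$ is convex, and $\chi_0=0$. Hence
$$\chi_1\le\chi_N/N\le\log\rho .$$
Given $\lambda\in(\rho,1)$, there is thus a word $g$ of some length $T$ with $\|g\|\le\lambda^{T+3}$.

We now return to $\mathbb R^{mn}$. Form a *block* of $T+2$ steps by placing an idle step before and after the regressors of $g$. The ATC transition matrix over this block is $\mathbf Ag\mathbf A$, and by (2) the CTA matrix is $g\mathbf A^2$. Both have norm at most $\lambda^{T+3}$.

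Consider any sequence of such blocks, with at most one extra idle step between consecutive blocks. The interval $[s,k)$ contains at least $(k-s)/(T+3)-2$ complete blocks, so
$$\|\Psi(k,s)\|\le\lambda^{-2(T+3)}\lambda^{k-s}.$$
Using no extra steps gives periodic regressors. If each extra step is inserted independently with probability $1/2$, the position in the schedule is an irreducible finite Markov chain. It is aperiodic because its cycles have lengths $T+2$ and $T+3$, and we start it from its stationary law. ■

To verify Remark 4.1, suppose that some $u\ne0$ is orthogonal to all regressors of a block. Then the block fixes $\mathbf 1\otimes u$, which is impossible because its norm is less than one. Finally, every window of length $3(T+3)$ contains a complete block.

### C. Proof of Corollary 4.1

Part 1 holds because $\sigma_2<1$, and because $\ell\ge2$ exactly when $\sigma_2>1-\mu$.

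For part 2, the definition of $\ell$ gives $\sigma_q\ge(1-\mu)^{q-1}$ for $q\le\ell$. This yields the lower bound. Conversely, let $E_q$ be the matrix that fixes the first $q-1$ coordinates and replaces the others by their average. These are nested, doubly stochastic orthogonal projections, and $E_q$ has rank $q$. For $z\in(1-\mu,1)$, the matrix
$$\mathcal A=\sum_{q=1}^{n-1}(z^{q-1}-z^q)E_q+z^{n-1}I$$
is symmetric and stochastic, with positive entries and eigenvalues $1,z,\dots,z^{n-1}$. It has $\ell=n$ and $\rho^*=(1-\mu)^{1/m}z^{(n-1)/2}$. Let $z\downarrow1-\mu$.

For part 3, the eigenvalues are $\frac23+\frac13\cos(2\pi q/n)$. They are at least $1/3$, and consecutive ones differ by at most $2\pi/(3n)$. Hence $\sigma_{q+1}/\sigma_q\ge1-2\pi/n>1-\mu$ for $q<n$, and so $\ell=n$. Their geometric mean is smaller than their arithmetic mean, which is $2/3$. ■

### D. Proof of Theorem 4.2

If $m=1$, all factors in (1) are nonnegative matrices. By induction, $\Psi(k,0)\mathbf 1\ge(1-\mu)^k\mathbf 1$ entrywise, and the result follows.

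Now let $m\ge2$ and let $\{\mathbf F_k\}$ be i.i.d. Put $\bar F=\mathbb E\mathbf F_0$, $\bar D=I-\mu\bar F$, $\beta=1/m$, and $\lambda=e^{-\beta\nu}$. The matrix $\mathbb E\Psi(k,0)$ is $(\bar D\mathbf A)^k$ or its transpose. By Jensen's inequality, it suffices to show that $\bar D\mathbf A$ has an eigenvalue of at least $\lambda$.

Since $\mathrm{Tr}F_0^i\le1$, there is a unit vector $x=n^{-1/2}\mathbf 1\otimes u$ with $x^\top\bar Fx\le\beta$. The function
$$\phi(z)=\frac{1-\mu z}{1-\mu z+\lambda}$$
is concave and decreasing on $[0,1]$, and $\phi(\bar F)=(I+\lambda\bar D^{-1})^{-1}$. So $c=x^\top\phi(\bar F)x$ satisfies
$$c\ge(1-\beta)\phi(0)+\beta\phi(1)=\frac12+\frac{1-\beta}2\tanh\frac{\beta\nu}2-\frac\beta2\tanh\frac{(1-\beta)\nu}2\ge\frac12 .$$
The last inequality holds because $\tanh z/z$ decreases for $z>0$ and $\beta\le1-\beta$.

From $\mathbf Ax=x$ and $\mathbf A\ge-I$ we get $\mathbf A\ge2xx^\top-I$. For $y=\phi(\bar F)x$, this gives
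$$y^\top(\mathbf A-\lambda\bar D^{-1})y\ge2c^2-c\ge0 .$$
Hence $\bar D^{1/2}\mathbf A\bar D^{1/2}$, which is similar to $\bar D\mathbf A$, has an eigenvalue of at least $\lambda$. ■

### E. Proof of Theorem 4.3

*Proof of part 1:* The argument is a discrete counterpart of the logarithmic convexity method [15]. It suffices to treat the CTA algorithm. Let $a=1-\mu$. From $(I-\mathbf D_k)(\mathbf D_k-aI)\ge0$ we obtain the Kantorovich inequality
$$y^\top\mathbf D_ky\ge\frac{\|\mathbf D_ky\|^2+a\|y\|^2}{1+a}\ge\kappa\|y\|\,\|\mathbf D_ky\|,\qquad\kappa=\frac1{\cosh(\nu/2)}\ge e^{-\nu^2/8}.$$
Let $x_0=\mathbf 1\otimes e_1$ and $r_k=\|\mathbf Ax_k\|/\|x_k\|$, so that $r_0=1$. With $y=\mathbf Ax_k$, the symmetry of $\mathbf A$ gives
$$\|\mathbf Ax_{k+1}\|\,\|x_k\|\ge x_{k+1}^\top\mathbf Ax_k=y^\top\mathbf D_ky\ge\kappa\|\mathbf Ax_k\|\,\|x_{k+1}\| .$$
Also, $\|x_{k+1}\|\ge ar_k\|x_k\|$. By induction, $x_k\ne0$ and $r_k\ge\kappa^k$. Therefore $\|x_k\|\ge a^k\kappa^{k(k-1)/2}\|x_0\|$, which implies (5). ■

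For part 2, we start with two sensors. Put
$$\tau=\lceil10/\mu\rceil,\qquad\eta=\frac1{128\tau},\qquad\mathcal A_2=\begin{pmatrix}1-\eta/2&\eta/2\\\eta/2&1-\eta/2\end{pmatrix}.$$
A *round* is a sequence of $4\tau$ steps on this network, with regressors of norm at most one. Its *consensus block* is the $m\times m$ matrix $C=U^\top\Psi(4\tau,0)U$, where $U=2^{-1/2}\mathbf 1\otimes I_m$.

*Lemma 5.6:* If $m\ge2$, there are $m$ rounds whose consensus blocks satisfy $C_m\cdots C_1=0$.

*Proof:* Let $c_s=\cos(s\pi/3)e_1+\sin(s\pi/3)e_2$. Divide a round into four phases $s=0,1,2,3$ of length $\tau$. In phase $s$, sensor 1 uses a unit regressor in $\mathrm{span}\{e_1,e_2\}$ orthogonal to $c_s$. Sensor 2 always uses $e_1$.

Replacing $\mathcal A_2$ by $I$ changes $\Psi(4\tau,0)$ by at most $4\tau\eta=1/32$. After this, each phase is within $(1-\mu/2)^\tau\le e^{-5}$ of an orthogonal projection. On $\mathrm{span}\{e_1,e_2\}$, the product of these projections is $\frac18c_3c_0^\top=-\frac18e_1e_1^\top$ for sensor 1 and $e_2e_2^\top$ for sensor 2. On the orthogonal complement it is the identity. Hence
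$$\big\|C-\mathrm{diag}\{-\tfrac1{16},\tfrac12,1,\dots,1\}\big\|\le\tfrac1{32}+4e^{-5}<\tfrac1{16},$$
so $\det C<0$.

Scaling all regressors down to zero deforms $C$ continuously into $I$. Thus some round has a singular consensus block $C_*$. Applying an orthogonal matrix $O$ to all regressors replaces $C_*$ by $OC_*O^\top$. As long as $C_{b-1}\cdots C_1\ne0$, we can therefore choose $C_b$ so that its kernel meets the range of this product nontrivially. Each such choice lowers the rank, and $m$ choices suffice. ■

*Proof of part 2:* Index the sensors by $\{1,2\}^{md}$, and let $\mathcal A=\mathcal A_2^{\otimes md}$. Divide the $md$ coordinates into $d$ consecutive groups of size $m$. Run $md$ rounds, repeating the list of Lemma 5.6 $d$ times. In round $b$, each sensor uses the regressors of sensor 1 or sensor 2 according to its $b$th coordinate.

Let $G_b$ be the transition matrix of round $b$, and let $G=G_{md}\cdots G_1$. The matrix $G_b$ acts as the two-sensor transition matrix on the $b$th tensor factor together with $\mathbb R^m$, and as $\mathcal A_2^{4\tau}$ on every other factor.

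Let $p_b$ denote averaging over the $b$th coordinate. It commutes with $G_{b'}$ for $b'\ne b$. Moreover, $p_bG_bp_b$ is the Kronecker product of an $n\times n$ matrix with the consensus block of round $b$. Let $P_l$ be the product of the $p_b$ in group $l$. Moving each $p_b$ next to $G_b$ from both sides and using Lemma 5.6, we obtain
$$P_lGP_l=0,\qquad l=1,\dots,d.\tag{11}$$

For $\mathcal I\subset\{1,\dots,d\}$, put
$$\Pi_{\mathcal I}=\prod_{l\in\mathcal I}(I-P_l)\prod_{l\notin\mathcal I}P_l .$$
These mutually orthogonal projections sum to $I$ and commute with $\mathbf A$, and $\|\mathbf A\Pi_{\mathcal I}\|\le(1-\eta)^{|\mathcal I|}$. Let $\Pi$ be the sum of the $\Pi_{\mathcal I}$ with $|\mathcal I|<d/2$. Any two such sets omit a common index, so (11) gives $\Pi G\Pi=0$. Hence $G=(I-\Pi)G+\Pi G(I-\Pi)$, and
$$\|\mathbf A^tG\mathbf A^t\|\le2\|\mathbf A^t(I-\Pi)\|\le2e^{-\eta td/2}.$$
Place $t=4\tau md$ idle steps before and after the rounds. The bound becomes $2e^{-md^2/64}$, and the total length is $12\tau md\le132md/\mu$. Later steps cannot increase the norm. ■

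## VI. An Example

The threshold in Corollary 4.1 is already exceeded in the three-sensor example of [1, Sec. VI], where $m=3$, $\mu=0.3$, and
$$\mathcal A=\begin{pmatrix}2/3&1/3&0\\1/3&1/2&1/6\\0&1/6&5/6\end{pmatrix}.$$
The eigenvalues are $1$ and $(3\pm\sqrt3)/6$. Evaluating the formula of Theorem 4.1 gives the following table.

| Step-size | $\ell$ | $\rho^*/(1-\mu)^{1/3}$ |
|---|---|---|
| $0<\mu\le(3-\sqrt3)/6\approx0.211$ | 1 | $1$ |
| $(3-\sqrt3)/6<\mu\le\sqrt3-1\approx0.732$ | 2 | $[(3+\sqrt3)/6]^{1/2}\approx0.888$ |
| $\sqrt3-1<\mu<1$ | 3 | $6^{-1/3}\approx0.550$ |

The optimal rate jumps at both thresholds. For $\mu=0.3$, it is about $0.789$. With the same step-size, no regressors give a rate below $0.7^{1/3}\approx0.888$ for a stand-alone or centrally averaged filter. By Theorem 4.2, i.i.d. regressors cannot do so on this network either. The best exponent of the three-node path is thus about twice that of exact averaging.

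## VII. Concluding Remarks

We have found the optimal exponential rate of diffusion NLMS filters with a common step-size on connected symmetric networks with self-loops. For vector parameters, the network contributes the geometric mean of its eigenvalue moduli down to the first relative gap of size at least $\mu$. Correlated regressors can therefore produce rates that are impossible for i.i.d. data or under exact averaging, although only within the finite-time bound (5).

Several questions remain. The proof of attainability uses compactness and gives no bound on the period of nearly optimal regressors. For unequal step-sizes we have only the two bounds of Remark 4.2, and directed networks are not covered. It would also be interesting to find the optimal rate when the regressors of each sensor are confined to a proper subspace, so that no sensor can estimate the parameter alone.

## Appendix A
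## Proof of Lemma 5.1

Let $M=e^{sP}De^{sP}$, so that $\dot M=PM+MP$. Fix $s$ and use an orthonormal eigenbasis of $M$, with eigenvalues $z_a>0$. Then $\dot M_{ab}=(z_a+z_b)P_{ab}$. The formula for the derivative of a matrix function [19, Ch. V] gives
$$\frac d{ds}\mathrm{Tr}[P\log M]=\sum_{a,b}P_{ab}^2\,(z_a+z_b)\,\frac{\log z_a-\log z_b}{z_a-z_b},$$
where the quotient means $1/z_a$ if $z_a=z_b$. The logarithmic mean does not exceed the arithmetic mean, so the right-hand side is at least $2\sum_{a,b}P_{ab}^2=2\,\mathrm{Tr}P$. Integration from $0$ to $s$ completes the proof. ■

## Appendix B
## Proof of Lemma 5.3

First, b) implies a). Choose $c\in\{1,2\}$ so that $t+c$ is even. Then
$$\mathbf A^{-t}R_{i,u}\mathbf A^t=(\mathbf A^{t+c})^{-1}(\mathbf A^cR_{i,u}\mathbf A^t),$$
and both maps in parentheses are even words. A finite-dimensional subspace invariant under an invertible map is also invariant under its inverse.

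Now assume a). For a linear map $Y$ of $\mathbb H$, let $\partial Y$ be the derivative of $\wedge^j(I+sY)$ at $s=0$. The map $\partial$ is linear and preserves commutators, so the maps $Y$ with $(\partial Y)Z\subset Z$ form a Lie algebra. If $Y$ has rank one, then $\wedge^j(I+Y)=I+\partial Y$. This Lie algebra therefore contains
$$\mathbf A^{-t}ww^\top\mathbf A^t,\qquad w=\pi_i\otimes u,\tag{12}$$
for all $t\ge0$. The injective map $Y\mapsto\mathbf A^{-1}Y\mathbf A$ sends the span of these elements into itself, and hence onto itself. So the span also contains (12) for $t<0$.

Let $\mathfrak g$ be the Lie algebra generated by (12) for all integers $t$. It is closed under transposition. The representation of $\mathfrak{gl}(\mathbb H)$ on $\wedge^j\mathbb H$ is irreducible, so it suffices to prove that $\mathfrak g=\mathfrak{gl}(\mathbb H)$.

*The algebra $\mathfrak g$ acts irreducibly on $\mathbb H$.* Let $U$ be an invariant subspace containing some $z\ne0$. The vectors $\pi_i\otimes e_b$ span $\mathbb H$. For each $t\ge0$, one of them is therefore not orthogonal to $\mathbf A^{-t}z$, and then $\mathbf A^t(\pi_i\otimes e_b)\in U$ by (12). Some pair $(i,b)$ occurs for infinitely many $t$. Since $\mathcal A^t\pi_i\to\mathbf 1/n$, we get $\mathbf 1\otimes e_b\in U$.

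Now apply (12) with $t=0$ to this vector, and note that $\pi_i^\top\mathbf 1=1$ for every $i$. We find that $\pi_i\otimes u\in U$ for all $i$ and all $u$ with $u^\top e_b\ne0$. These vectors span $\mathbb H$.

*The algebra $\mathfrak g$ is all of $\mathfrak{gl}(\mathbb H)$.* By (12), $\mathfrak g$ contains a rank-one orthogonal projection $E=xx^\top$. For $Y\in\mathfrak g$,
$$YE=\tfrac12\big([E,[E,Y]]-[E,Y]\big)+(x^\top Yx)E\in\mathfrak g .$$
Let $U=\{z:zx^\top\in\mathfrak g\}$, which contains $x$. For $z\in U$ and $Y\in\mathfrak g$, the last identity applied to $[Y,zx^\top]$ gives
$$[Y,zx^\top]E=(Yz)x^\top-(x^\top Yx)zx^\top\in\mathfrak g .$$
Thus $Yz\in U$, and irreducibility gives $U=\mathbb H$. By transposition, $xz^\top\in\mathfrak g$ for all $z$ as well. Finally,
$$z_1z_2^\top=[z_1x^\top,xz_2^\top]+(z_2^\top z_1)E\in\mathfrak g$$
for all $z_1,z_2\in\mathbb H$. ■
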